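# Certifying Replicability from a Single Bandit Trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a bandit algorithm pools data across the individuals in a trial, the trial's results may fail to replicate, however large the sample. Existing inference for the mean outcome of such a trial therefore restricts the algorithm. We show that replicability can instead be certified from the one trial that was run. We assume $n$ i.i.d. individuals, binary actions and a known algorithm. Our main result is a confidence interval for the expectation of any bounded statistic, with coverage at least $1-\alpha-6/n$ for every algorithm, horizon and population.

This protection has no first-order cost in the smooth case. Suppose the horizon is fixed, treatment probabilities are clipped, policies lie in a finite-dimensional class, and the algorithm and statistic are locally smooth functions of finitely many bounded averages. Then the interval is asymptotically the adaptive sandwich interval. For finite-state trials with full support and a symmetric algorithm and statistic, we can drop smoothness and still bound the width by the true spread across replications.

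We also show that the number of individuals who must be replaced to overturn a finding gives an asymptotically sharp confidence bound on the probability that the finding replicates. The proofs rest on an isoperimetric inequality for product spaces with the Gaussian profile and the optimal leading constant. Our guarantees are statistical: we do not give an efficient way to compute the interval for every algorithm.

## 1 Introduction

In a growing number of digital health trials, a bandit algorithm decides when each participant is treated, and it learns from all participants at once. The algorithm is then part of the intervention. The decision to roll out the intervention rests on quantities, such as the mean outcome, that depend on what the algorithm does.

Zhang, Closser, Trella and Murphy [1] showed that estimates of these quantities can fail to replicate. Under $\epsilon$-greedy or Thompson sampling, two arbitrarily large trials on one population may learn different policies and report different results. Their remedy is to restrict the algorithm. If its policies are replicable and smooth, then standard estimators are asymptotically normal, with the *adaptive sandwich* variance of [2].

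This leaves a question for the investigator who holds one trial. In the simulations of [1], $\epsilon$-greedy behaves well in one environment and badly in another, and the environment is not known in advance. Even for a smooth algorithm, a limit theorem does not say whether the trial was large enough. Can the trial itself reveal how it would replicate?

We show that it can. The method is to ask how far the result could move if about $\sqrt n$ individuals were replaced and the algorithm were run again. We prove the following.

- **A bound on the replication probability (Theorem 4.1).** Suppose a prespecified finding can be overturned only by replacing at least $K\ge1$ individuals. For any algorithm, approximately $2K/\sqrt n$ can be used as a $z$-statistic in the classical confidence bound for the probability of replication. No asymptotically better monotone function of $K/\sqrt n$ exists.
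- **An interval valid for every algorithm (Theorem 5.1).** We construct a finite-sample interval for the expectation, at the trial's own size, of any statistic with values in $[0,1]$. Validity needs no replicability, smoothness, exploration, stationarity or outcome model.
- **No first-order cost under smoothness (Theorem 5.2).** Under Assumptions 1 and 2, which require a fixed horizon, clipped policies of low complexity, and locally smooth dependence on bounded averages, the interval is asymptotically the adaptive sandwich interval. This includes $\epsilon$-greedy with finitely many contexts and no ties.
- **A converse without smoothness (Theorem 5.3).** Under Assumption 1, in a finite-state trial with full support and a symmetric algorithm and statistic, the interval is short whenever the statistic replicates with sufficiently high probability.

### 1.1 Relationship to existing literature

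Most methods for adaptively collected data concern parameters of the environment or the values of fixed policies; see the review [3]. For estimands that depend on a pooling algorithm, [1, 2] require smooth policies. The closest recent work is by Praharaj, Chang, Khamaru and Zhang [4], who estimate the mean reward of an arbitrary algorithm from a fitted simulator. They treat stationary multi-armed bandits with parametric or sub-Gaussian rewards. Their guarantees are asymptotic, and their parametric theorems let the logged sample grow while the evaluated horizon stays fixed. We allow arbitrary longitudinal outcomes, and the evaluated trial is as large as the observed one. Avoiding restrictions on the algorithm matters because stable allocation costs regret [5].

Assumption-free inference about an algorithm at the full sample size is essentially impossible through limited black-box calls [6]. We avoid this barrier by using worst-case information about the algorithm near the data. Intervals that remain valid in nonregular problems and are tight in regular ones appear in [7]. For an i.i.d. bounded mean, finite-sample validity was combined with asymptotic efficiency in [8].

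Counting the changes needed to reverse a conclusion is the idea behind the fragility index [9], the data-dropping diagnostic of [10], and propose-test-release in differential privacy [11]. Replication probabilities for standard tests are studied in [12, 13].

Our probabilistic starting point is classical. In a product space, changing $O(\sqrt n)$ coordinates usually suffices to reach any event of constant probability [14, 15]. Mahloujifar, Diochnos and Mahmoody [16] used this fact to construct poisoning attacks on arbitrary learners, and we use it in the opposite direction. To obtain normal critical values we need a version with the Gaussian profile, in the spirit of the inequalities of Harper [17] and Bobkov [18] on the cube. We have not found that version for general product spaces, so we prove it. The central new step is to apply it to the *remainder* of a linear expansion, which lets the data bound the error of a normal approximation.

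## 2 Problem Setting

### 2.1 Observed data and bandit algorithm

We use the model of [1] with binary actions. There are $n$ individuals and $T$ decision times. Individual $i$ has a collection $O_i$ of potential contexts $X_{i,t}(a_{1:t-1})$ and potential outcomes $Y_{i,t}(a_{1:t})$. The $O_i$ are i.i.d. from an unknown distribution $P$. Dependence over time within an individual is unrestricted.

At time $t$ the algorithm uses the past data of all individuals to form a policy $\hat\pi_t$, which maps contexts to treatment probabilities. It assigns
$$A_{i,t}=\mathbf 1\{U_{i,t}\le\hat\pi_t(X_{i,t})\},$$
where the seeds $U_{i,t}$ are independent uniform variables. The rule that forms $\hat\pi_t$ is known but arbitrary, and it may depend on $n$. We observe each trajectory $H_i=(X_{i,t},A_{i,t},Y_{i,t})_{t\le T}$ and the seeds. Seeds that were not stored can be drawn from their conditional law, which is uniform on the appropriate side of $\hat\pi_t(X_{i,t})$.

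Call $Z_i=(O_i,U_{i,1:T})$ the *record* of individual $i$. Any list of records $z=(z_1,\dots,z_n)$ determines a trial $H(z)$, and the observed trial is $H=H(Z)$. We do not observe $Z$. We do know the set of *completions*
$$\mathcal C=\{z:\ z\text{ has the observed seeds and }H(z)=H\},$$
which contains $Z$. Let $d_H(z,z')$ count the individuals whose records differ. All spaces are standard Borel and all maps are Borel, so the sets and suprema below are universally measurable.

### 2.2 Post-trial analyses

Fix a statistic $\hat\theta=f(H)$ with values in $[0,1]$, such as the average reward. Our estimand is its mean over replications of the trial, $\theta_n=\mathbb E\hat\theta$. The population-deployed mean of [1] is the limit of $\theta_n$. We measure the spread across replications by
$$D_n(\beta)=\min\{x\ge0:\ \mathbb P(|\hat\theta-\theta_n|>x)\le\beta\}.$$
An oracle with access to infinitely many replications would report $\hat\theta\pm D_n(\alpha)$.

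A *finding* is a prespecified set $E$ of trials, for example those in which an estimated effect is positive. Its *replication probability* is $\rho=\mathbb P(H\in E)$.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and put
$$q_\alpha=\Phi^{-1}(1-\alpha),\qquad n_*=n+1+\log n .$$
Throughout, $\alpha\in(0,1/2)$ and $n\ge7$.

## 3 An Example of Non-Replicability

Let $T=2$ and let $n$ be odd. Everyone is treated at time 1, and the outcomes are Bernoulli$(p)$. A greedy algorithm treats everyone again if most of these outcomes equal 1, and otherwise treats no one. The second outcome measures burden, $Y_{i,2}=A_{i,2}$, and $\hat\theta$ is its average.

The sample variance of the second outcome is always zero. Yet when $p=1/2$, the statistic $\hat\theta$ is a fair coin flip across replications. The difficulty extends well beyond an exact tie.

**Proposition 3.1 (Valid intervals must be wide near a tie).** *Fix $c\in(0,1/2)$ and let $p_n=1/2-c\sqrt{\log n/n}$. Suppose an interval covers $\theta_n$ with probability at least $1-\alpha$ for every $p$. Under $p_n$, its length is at least $n^{-2c^2-o(1)}$ with probability at least $1-2\alpha-o(1)$.*

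Thus a valid interval of root-$n$ length must rule out a tie within order $\sqrt{n\log n}$ individuals of the data. Our construction in Section 5 uses a neighborhood of this size.

## 4 Fragility and the Probability of Replication

### 4.1 Definition

**Definition 1 (Perturbation and fragility index).** A *$k$-perturbation* of the observed trial is a trial $H(z')$ with $d_H(z,z')\le k$ for some $z\in\mathcal C$. The *fragility index* $K$ of a finding $E$ is the least $k$ for which some $k$-perturbation lies outside $E$.

Unlike the index of [9], this one reruns the algorithm. Replacing some individuals may change the treatments of others, whose unobserved outcomes are then chosen in the least favorable way.

### 4.2 A confidence bound for every algorithm

**Theorem 4.1 (Fragility bounds the replication probability).** *The following hold for every algorithm and every $P$.*

*(a) Let $\underline\rho=0$ if $K=0$, and otherwise let*
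$$\underline\rho=\Phi\Big(\frac{2(K-1)}{\sqrt{n_*}}-q_\alpha\Big).$$
*Then $\mathbb P(\rho\ge\underline\rho)\ge1-\alpha$.*

*(b) Let $k\ge q_{\alpha/2}\sqrt{n_*}/2$. The closed interval spanned by the values of $f$ on all $k$-perturbations contains any given median of $\hat\theta$ with probability at least $1-\alpha$.*

At the 95% level, part (b) calls for replacing about $\sqrt n$ individuals. The theorem follows from the next inequality, in which $A^{+k}=\{z:d_H(z,A)\le k\}$.

**Theorem 4.2 (Gaussian isoperimetry for the Hamming distance).** *For any product $\mu$ of $n$ probability measures, any Borel set $A$ and any integer $k\ge0$,*
$$\mu(A^{+k})\ \ge\ \Phi\Big(\Phi^{-1}(\mu(A))+\frac{2k}{\sqrt{n_*}}\Big).$$

The greedy algorithm shows that Theorem 4.1(a), and hence the constant 2, cannot be improved asymptotically.

**Proposition 4.3 (Sharpness).** *In the example of Section 3, let $E=\{\hat\theta=1\}$. Suppose $\ell$ is nondecreasing and $\limsup_n\sup_p\mathbb P\{\ell(2K/\sqrt n)>\rho\}\le\alpha$. Then $\ell(x)\le\Phi(x-q_\alpha)$ for every $x>0$.*

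### 4.3 Bounding the effect of a perturbation

Theorem 4.1 remains valid with any lower bound on $K$, or any interval containing the one in part (b). One forward pass through the data gives such bounds.

Start with $k_0=k$. At time $t$, consider all past histories that differ from the observed one in at most $k_{t-1}$ individuals. Let $a_{i,t}$ and $b_{i,t}$ be lower and upper bounds, over these histories, on the treatment probability at $X_{i,t}$. Set
$$k_t=k_{t-1}+\#\{i:\ a_{i,t}<U_{i,t}\le b_{i,t}\}.$$
An individual who has been neither replaced nor counted keeps the same context, action and outcome. By induction, every $k$-perturbation changes at most $k_T$ trajectories.

So if $\hat\theta$ is an average of $[0,1]$-valued outcomes, then $\hat\theta\pm k_T/n$ contains the interval of part (b). For $\epsilon$-greedy, $k_T=k$ whenever $k$ trajectories cannot change the leading arm at any update, however long the trial.

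## 5 Statistical Analyses after using Arbitrary Bandits

The interval of Section 4 concerns the median and ignores the variance of the outcomes. We now construct an interval for the mean $\theta_n$ that adapts to the variance.

A sandwich interval approximates $\hat\theta$ by an average of independent terms and neglects the remainder. We bound the remainder from the data. By Theorem 4.2, its range over a neighborhood of a single dataset covers almost all of its distribution over replications.

### 5.1 Construction

The analyst fixes a *working model* before seeing the data. It affects the width of the interval but not its validity. It consists of:

- a finite set $\Gamma$ of policy sequences $\gamma=(\gamma_1,\dots,\gamma_T)$, with values in $[\kappa,1-\kappa]$ for some $\kappa>0$;
- a finite set $\mathcal G$ of functions from trajectories to $[-b,b]$, with $b\ge1$ and $0\in\mathcal G$.

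Let $\|g\|$ be the supremum norm and $\|\gamma-\gamma'\|=\sum_t\sup_x|\gamma_t(x)-\gamma_t'(x)|$. Put
$$W=\kappa^{-T},\qquad L=\log(3n|\Gamma|^2|\mathcal G|),\qquad k=\lceil\sqrt{2n_*L}\,\rceil .$$

Let $h_\gamma(z_i)$ be the trajectory that record $z_i$ produces under the fixed policies $\gamma$. For a trajectory $h$, define the likelihood ratio $w_{\gamma,\gamma'}(h)=\prod_t\gamma'_t(a_t\mid x_t)/\gamma_t(a_t\mid x_t)$, where $\gamma_t(a\mid x)$ is the probability of action $a$. Define
$$Q^g_\gamma(z)=\frac1n\sum_i g(h_\gamma(z_i)),\qquad Q^g_{\gamma,\gamma'}(z)=\frac1n\sum_i(w_{\gamma,\gamma'}g)(h_\gamma(z_i)),$$
and $M_g(\gamma)=\mathbb E\,g(h_\gamma(Z_1))$.

Randomization makes some counterfactual outcomes implausible under every $P$. The next definition excludes them.

**Definition 2 (Balanced records).** A list $z$ is *balanced*, written $z\in\mathcal B$, if for all $\gamma,\gamma'\in\Gamma$ and $g\in\mathcal G$,
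$$|Q^g_{\gamma'}(z)-Q^g_{\gamma,\gamma'}(z)|\le\|g\|\Big(4\sqrt{WL\|\gamma-\gamma'\|/n}+2WL/n\Big),\tag{1}$$
$$\#\{i:\ |u_{i,t}-\gamma_t(x_t)|\le1/n\text{ for some }t\}\le4T+L.\tag{2}$$
In (2), $u_{i,t}$ is the seed in $z_i$ and $x_t$ is the context along $h_\gamma(z_i)$.

Each pair $(\gamma,g)$ proposes $Q^g_\gamma$ as a linear approximation to the statistic, with remainder
$$R_{\gamma,g}(z)=f(H(z))-Q^g_\gamma(z).$$
For $z\in\mathcal B$, let $\mathcal N(z)=\{z'\in\mathcal B:d_H(z,z')\le k\}$, and let $\omega_{\gamma,g}(z)$ be the supremum minus the infimum of $R_{\gamma,g}$ over $\mathcal N(z)$. Let $s^2_{\gamma,g}(z)$ be the unbiased sample variance of the numbers $g(h_\gamma(z_i))$. With $q=q_{\alpha/2}$, our half-width is
$$\hat\Delta=\sup_{z\in\mathcal C\cap\mathcal B}\ \min_{\gamma,g}\Big\{\frac{q\,s_{\gamma,g}(z)}{\sqrt n}+\omega_{\gamma,g}(z)\Big\}+r_n,\tag{3}$$
where
$$r_n=\frac{b\,(4q\sqrt L+c_\alpha+6)}{n},\qquad c_\alpha=\frac1{\sqrt\alpha\,\varphi(q+1)}.$$
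An empty supremum is zero. The quantity $\hat\Delta$ depends only on the observed data, the algorithm, the statistic and the working model.

### 5.2 Validity

**Theorem 5.1 (Validity for every algorithm).** *For every algorithm, horizon, statistic $f$ with values in $[0,1]$, working model and distribution $P$,*
$$\mathbb P\{\hat\Delta\ge D_n(\alpha+4/n)\}\ge1-2/n .$$
*Consequently, $\mathbb P(\theta_n\in[\hat\theta-\hat\Delta,\ \hat\theta+\hat\Delta])\ge1-\alpha-6/n$.*

The first statement is the certificate of replicability: one trial gives an upper confidence bound on the spread across all replications. Any upper bound on $\hat\Delta$ inherits both guarantees. When $n>6/\alpha$, using $\alpha-6/n$ in place of $\alpha$ gives coverage at least $1-\alpha$.

The proofs of Theorems 4.1 and 5.1 use no property of the map $z\mapsto H(z)$. They therefore apply to incremental recruitment as well.

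In the example of Section 3, take $|\Gamma|=1$ and $\mathcal G=\{0\}$. Then $\hat\Delta=r_n$ whenever $k$ replacements cannot reverse the majority. This has probability tending to one if $|p-1/2|\ge C\sqrt{\log n/n}$ for a large constant $C$. By Proposition 3.1, the order of this threshold is optimal.

### 5.3 Width under smooth algorithms

For the interval to be short, the working model should describe the algorithm.

**Assumption 1 (The working model covers the policies).** The values $T$ and $\kappa$ are fixed, and $L$ and $b$ are $O(\log n)$. Every policy sequence that the algorithm can produce has values in $[\kappa,1-\kappa]$ and is within $1/n$ of a member of $\Gamma$.

A grid of probabilities gives such a $\Gamma$ for any clipped algorithm with finitely many contexts. A grid of parameters gives one for clipped Boltzmann sampling and smoothed Thompson sampling with bounded features and rewards.

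**Assumption 2 (Local smoothness at $P$).** There are fixed functions $\xi_t$ of the trajectory through time $t$, which stack to a vector $\xi\in[-1,1]^d$. With $m=n^{-1}\sum_i\xi(H_i)$, the policies and the statistic have the form
$$\hat\pi_t(x)=\pi_t^{(n)}(x;m_{1:t-1}),\qquad\hat\theta=F(m).$$
There are limiting policies $\pi_t(x;m_{1:t-1})$ and a point $m^*$ with $m^*=M_\xi(\pi(\cdot\,;m^*))$. On some ball around $m^*$, and uniformly in $x$, the functions $F$ and $\pi_t(x;\cdot)$ have bounded continuous first and second derivatives, and $|\pi_t^{(n)}-\pi_t|=O(1/n)$.

With bounded features and rewards and nonsingular limiting Gram matrices, the conditions on the policies hold for the Boltzmann and smoothed Thompson algorithms of [1]. They also hold for $\epsilon$-greedy and clipped Thompson sampling with finitely many contexts, provided no limiting estimated advantage is zero. In that case the policies are constant near $m^*$ for large $n$.

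We write $\tilde O$ for bounds that hold up to powers of $\log n$.

**Theorem 5.2 (No first-order cost).** *Let $\mathcal G=\{v^\top\xi:\ v\in n^{-1}\mathbb Z^d,\ \|v\|_1\le\log n\}$, and suppose Assumptions 1 and 2 hold. Let $\pi^*=\pi(\cdot\,;m^*)$, and let $J$ be the Jacobian of $m\mapsto M_\xi(\pi(\cdot\,;m))$ at $m^*$. Define*
$$\theta^*=F(m^*),\qquad v_*^\top=\nabla F(m^*)^\top(I-J)^{-1},\qquad\sigma^2=\operatorname{Var}\{v_*^\top\xi(h_{\pi^*}(Z_1))\}.$$
*Then $\sqrt n(\hat\theta-\theta^*)$ converges in distribution to $N(0,\sigma^2)$, and $\theta_n=\theta^*+\tilde O(n^{-3/4})$. With probability $1-O(1/n)$,*
$$\hat\Delta\le q_{\alpha/2}\,\sigma/\sqrt n+\tilde O(n^{-3/4}).$$
*Moreover, $\sqrt n\,\hat\Delta\to q_{\alpha/2}\,\sigma$ in probability.*

Since $\sigma^2$ is the limiting variance of $\hat\theta$, it equals the adaptive sandwich variance whenever the normality theorem of [1] also applies. The two intervals then agree to first order. The analyst does not need to know whether Assumption 2 holds at the true $P$.

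### 5.4 Width without smoothness

A worst-case certificate could in principle be large even though the trial replicates. In finite-state trials this cannot happen once the statistic replicates with sufficiently high probability. The algorithm may be discontinuous and may depend on $n$ in any way.

**Theorem 5.3 (Replicability is detected).** *Suppose Assumption 1 holds, and that the algorithm and the statistic are invariant under permutations of the individuals. Suppose records can produce only a fixed finite set of trajectories, each having positive probability under $P$ when actions are fair coin flips. Let $\mathcal G$ contain the indicators of these trajectories. Then for all large $n$, with probability at least $1-5/n$,*
$$D_n(\alpha+4/n)\ \le\ \hat\Delta\ \le\ 2D_n(n^{-C})+r_n .$$
*The constant $C$ depends on $P$ and the constants in Assumption 1, but not otherwise on the algorithm or the statistic.*

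The policies themselves need not replicate. For example, suppose outcomes do not depend on treatment and $\hat\theta$ is their average. Hoeffding's inequality then gives $D_n(n^{-C})=O(\sqrt{\log n/n})$. So the interval has nearly root-$n$ width even under clipped Thompson sampling at a tie.

## 6 Discussion and Open Questions

Valid inference about a pooled bandit trial does not require a replicable algorithm. Replicability determines how short the interval can be, and the trial itself can supply the evidence for it. Several questions remain.

**Computation.** For a general algorithm, (3) may be intractable. Under Assumption 1, when the algorithm and the statistic depend on $d$ averages, Lemma B.3(a) bounds $\omega$ by an optimization over $2d$ real variables that involves only observed data. Can that problem be solved quickly for the algorithms used in practice?

**Small trials and long horizons.** The constants in Section 5 are large, and $W$ is exponential in $T$. We have not studied the interval numerically. At the sample sizes of current trials, the simpler bounds of Section 4 are more likely to be informative.

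**Wider classes of algorithms.** Theorem 5.1 covers $\epsilon$-greedy with continuous contexts, but our width theorems do not. Does some form of Theorem 5.3 hold on continuous spaces?

## Appendix A: Proofs for Sections 3 and 4

### A.1 Helpful lemma

The following is a one-dimensional form of known Lipschitz bounds for Gaussian mixtures [19]. We give a direct proof.

**Lemma A.1.** *Let $X$ take values in an interval of length $\delta>0$, and let $\Phi(s)=\mathbb E\Phi(X)$. Then $\mathbb E\varphi(X)\ge e^{-\delta^2/8}\varphi(s)$.*

*Proof.* Call the interval $[x_0,x_1]$; it contains $s$. Choose $c_0,c_1$ so that $c_0+c_1\Phi=\varphi$ at both endpoints. Since $\varphi\circ\Phi^{-1}$ is concave, $\varphi\ge c_0+c_1\Phi>0$ on the interval. Hence
$$\mathbb E\varphi(X)\ge c_0+c_1\Phi(s)=e^{\lambda(s)}\varphi(s),\qquad\text{where }\lambda=\log\frac{c_0+c_1\Phi}{\varphi}.$$
It remains to show that $\min\lambda\ge-\delta^2/8$.

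We have $\lambda(x_0)=\lambda(x_1)=0$ and $\lambda'(x)=x+c_1e^{-\lambda(x)}$. Thus $\lambda''=1$ at every critical point. So there is exactly one critical point, and it is the minimum.

Each level $y\in(\min\lambda,0)$ is attained at two points $x_-<x_+$. Let $\tau(y)=x_+-x_-$. The formula for $\lambda'$ gives $\lambda'(x_+)+|\lambda'(x_-)|=\tau(y)$. Therefore
$$\tau'(y)=\frac1{\lambda'(x_+)}+\frac1{|\lambda'(x_-)|}\ge\frac4{\tau(y)}.$$
Integrating $(\tau^2)'\ge8$ from $\min\lambda$ to $0$ gives $\delta^2\ge-8\min\lambda$. ∎

### A.2 Proof of Theorem 4.2

Let $\delta_1=2$ and $\delta_{j+1}=\delta_je^{-\delta_j^2/8}$. We prove by induction on the number $j$ of factors that every analytic set $A$ satisfies
$$\mu(A^{+1})\ge\Phi(\Phi^{-1}(\mu(A))+\delta_j).\tag{4}$$
Sections and enlargements of analytic sets are analytic. For $j=1$, the enlargement of a nonempty set is the whole space, so (4) holds.

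Assume (4) for $j$ factors, write $\delta=\delta_j$, and consider $j+1$ factors. Let $A_y$ be the section of $A$ at last coordinate $y$, let $a(y)$ be its measure, and let $a^*=\sup_ya(y)$. The section of $A^{+1}$ at $y$ contains $(A_y)^{+1}$, and it contains $A_{y'}$ for every $y'$. So its measure is at least
$$\max\{\Phi(\Phi^{-1}(a(y))+\delta),\ a^*\}.$$
The cases $a^*\in\{0,1\}$ are immediate. Otherwise put
$$X(y)=\max\{\Phi^{-1}(a(y)),\ \Phi^{-1}(a^*)-\delta\}.$$
This variable lies in an interval of length $\delta$, and
$$\mu(A)\le\mathbb E\Phi(X),\qquad\mu(A^{+1})\ge\mathbb E\Phi(X+\delta).$$
Let $G(t)=\Phi^{-1}(\mathbb E\Phi(X+t))$. By Lemma A.1, $G'(t)=\mathbb E\varphi(X+t)/\varphi(G(t))\ge e^{-\delta^2/8}$. Hence $G(\delta)\ge G(0)+\delta_{j+1}$, which proves (4) for $j+1$ factors.

Now let $u_j=4/\delta_j^2$. Then $u_1=1$ and $u_{j+1}=u_je^{1/u_j}\ge u_j+1$, so $u_j\ge j$. Since $e^x\le1+x+x^2$ on $[0,1]$, we also have $u_{j+1}\le u_j+1+1/j$. Thus $u_n\le n_*$, that is, $\delta_n\ge2/\sqrt{n_*}$. Applying (4) $k$ times completes the proof. ∎

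### A.3 Proof of Theorem 4.1

(a) The cases $\rho\in\{0,1\}$ are immediate. Otherwise let $A=\{z:H(z)\notin E\}$, which has probability $1-\rho$. Since $Z\in\mathcal C$, we have $K\le d_H(Z,A)$.

Let $j$ be the least nonnegative integer with $2j/\sqrt{n_*}>q_\alpha+\Phi^{-1}(\rho)$. If $\underline\rho>\rho$, then $K-1\ge j$, so $Z\notin A^{+j}$. By Theorem 4.2, this has probability at most $\Phi(\Phi^{-1}(\rho)-2j/\sqrt{n_*})\le\alpha$.

(b) The set on which $f(H(z))$ is at least the median has probability at least $1/2$. So does the set on which it is at most the median. By Theorem 4.2, each is within distance $k$ of $Z$, except with probability at most $\alpha/2$. ∎

### A.4 Proofs of Propositions 3.1 and 4.3

*Proof of Proposition 3.1.* Here $\theta_n(p)=\mathbb P\{\mathrm{Bin}(n,p)>n/2\}$, with derivative
$$n\binom{n-1}{(n-1)/2}\{p(1-p)\}^{(n-1)/2}.$$
The derivative increases on $[0,1/2]$, and by Stirling's formula it equals $n^{1/2-2c^2+o(1)}$ at $p_n$. Let $p_n'=p_n+(n\log n)^{-1/2}$. Then $\theta_n(p'_n)-\theta_n(p_n)\ge n^{-2c^2-o(1)}$.

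The laws of the data under $p_n$ and $p_n'$ have Kullback–Leibler divergence $O(1/\log n)$, so their total variation distance tends to zero. Under $p_n$, the interval therefore contains both values with probability at least $1-2\alpha-o(1)$. ∎

*Proof of Proposition 4.3.* Here $K=(\sum_iY_{i,1}-(n-1)/2)_+$. Take $p=1/2+h/(2\sqrt n)$. Then $\rho\to\Phi(h)$, and $\mathbb P(2K/\sqrt n\ge x)\to\Phi(h-x)$ for $x>0$.

If $\ell(x)>\Phi(x-q_\alpha)$, choose $h>x-q_\alpha$ with $\Phi(h)<\ell(x)$. The limiting error probability is then at least $\Phi(h-x)>\alpha$, a contradiction. ∎

## Appendix B: Proofs for Section 5

### B.1 Helpful lemmas

We use three elementary facts. First, two policy sequences run with the same seeds disagree only if some seed falls between their probabilities. So
$$\mathbb P\{h_\gamma(Z_1)\ne h_{\gamma'}(Z_1)\}\le\|\gamma-\gamma'\|.\tag{5}$$
Second, $|w_{\gamma,\gamma'}-1|\le W\|\gamma-\gamma'\|$ for policies with values in $[\kappa,1-\kappa]$. Third, for the same reason as (5), condition (2) gives a *rounding property*:

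> If $z\in\mathcal B$ and $\gamma\in\Gamma$ is within $1/n$ of the policies used in $H(z)$, then all but $4T+L$ individuals have trajectory $h_\gamma(z_i)$ in $H(z)$.

**Lemma B.1.** *For every $P$, we have $\mathbb P(Z\in\mathcal B)\ge1-1/n$.*

*Proof.* The difference in (1) is an average of the i.i.d. variables
$$e_i=\{g(h_{\gamma'}(Z_i))-g(h_\gamma(Z_i))\}+\{(1-w_{\gamma,\gamma'})g\}(h_\gamma(Z_i)).$$
They have mean zero by the importance sampling identity, and $|e_i|\le2W\|g\|$. The quantity $\mathbb E|1-w_{\gamma,\gamma'}(h_\gamma(Z_i))|$ is twice the total variation distance between the two trajectory laws. So (5) gives $\mathbb E|e_i|\le4\|g\|\|\gamma-\gamma'\|$, and hence $\mathbb Ee_i^2\le8W\|g\|^2\|\gamma-\gamma'\|$. By Bernstein's inequality, each instance of (1) fails with probability at most $2e^{-L}$.

The count $N$ in (2) is binomial with success probability at most $2T/n$. So $\mathbb Ee^N\le e^{4T}$, and each instance of (2) fails with probability at most $e^{-L}$. The total failure probability is at most $(2|\Gamma|^2|\mathcal G|+|\Gamma|)e^{-L}\le1/n$. ∎

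**Lemma B.2.** *Let $S$ be the centered sum of $n$ i.i.d. variables in $[-b,b]$ with variance $\varsigma^2$. Then $\mathbb P(|S|>q\varsigma\sqrt n+c_\alpha b)\le\alpha$.*

*Proof.* Let $c=1/\varphi(q+1)$, so that $c_\alpha=c/\sqrt\alpha$. If $\varsigma\sqrt n\le cb$, the claim follows from Chebyshev's inequality.

Otherwise let $y=b/(\varsigma\sqrt n)<1/c$. The third absolute central moment is at most $2b\varsigma^2$. The Berry–Esseen inequality, with constant below $1/2$ [20], then bounds each tail of $S/(\varsigma\sqrt n)$ beyond $q+cy$ by
$$\Phi(-q-cy)+y\le\Phi(-q)-cy\,\varphi(q+1)+y=\alpha/2.$$
Since $c\le c_\alpha$, the claim follows. ∎

For the next lemma, let $\hat\pi$ be the observed policy sequence, and choose $\hat\gamma\in\Gamma$ within $1/n$ of it. Define the observable quantities
$$\bar g=\frac1n\sum_ig(H_i),\qquad\hat M_g(\pi')=\frac1n\sum_i(w_{\hat\pi,\pi'}g)(H_i).$$

**Lemma B.3.** *Suppose Assumption 1 holds and $L\le n$. There is a constant $C=C(T,\kappa)$ with the following properties.*

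*(a) Let $z\in\mathcal C\cap\mathcal B$, $z'\in\mathcal N(z)$ and $g\in\mathcal G$. Let $\pi'$ be the policies and $\bar g'$ the average of $g$ in the trial $H(z')$. Put $y_g=Q^g_{\hat\gamma}(z')-\bar g$. Then*
$$|y_g|\le C\|g\|\sqrt{L/n},\qquad|\bar g'-\hat M_g(\pi')-y_g|\le C\|g\|\big(\sqrt{L\|\pi'-\hat\pi\|/n}+L/n\big).$$

*(b) With probability at least $1-3/n$, we have $Z\in\mathcal B$ and the following bounds, for all $g\in\mathcal G$ and all $\pi'$ that the algorithm can produce:*
$$|\bar g-M_g(\hat\pi)|\le C\|g\|\sqrt{L/n},$$
$$|\hat M_g(\pi')-\bar g-M_g(\pi')+M_g(\hat\pi)|\le C\|g\|\big(\|\pi'-\hat\pi\|\sqrt{L/n}+L/n\big).$$

*Proof.* Choose $\gamma'\in\Gamma$ within $1/n$ of $\pi'$. Replacing $(\hat\gamma,\gamma')$ by $(\hat\pi,\pi')$ changes the weights and the distance between the policies by $O(1/n)$. By (5), it changes each $M_g$ by $O(\|g\|/n)$.

(a) The rounding property for $z$ shows that $h_{\hat\gamma}(z'_i)=H_i$ for all but $4T+L+k=O(\sqrt{nL})$ individuals. This bounds $y_g$.

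The difference $Q^g_{\hat\gamma,\gamma'}(z')-Q^g_{\hat\gamma}(z')$ is an average of the function $(w_{\hat\gamma,\gamma'}-1)g$, which is bounded by $W\|g\|\|\gamma'-\hat\gamma\|$. Replacing the exceptional trajectories by the observed ones gives
$$Q^g_{\hat\gamma,\gamma'}(z')-Q^g_{\hat\gamma}(z')=\hat M_g(\pi')-\bar g+O\big(\|g\|(\|\pi'-\hat\pi\|\sqrt{L/n}+1/n)\big).$$
The rounding property for $z'$ gives $\bar g'=Q^g_{\gamma'}(z')+O(\|g\|L/n)$. Finally, (1) for $z'$ compares $Q^g_{\gamma'}(z')$ with $Q^g_{\hat\gamma,\gamma'}(z')$. Adding the three errors and using $\|\pi'-\hat\pi\|\le T$ proves (a).

(b) Apply Hoeffding's inequality to $Q^g_\gamma(Z)$ and to $Q^g_{\gamma,\gamma'}(Z)-Q^g_\gamma(Z)$, for all $\gamma,\gamma'\in\Gamma$ and $g\in\mathcal G$. Their means are $M_g(\gamma)$ and $M_g(\gamma')-M_g(\gamma)$. Except with total probability $4|\Gamma|^2|\mathcal G|e^{-L}\le2/n$, their deviations are at most $\|g\|\sqrt{2L/n}$ and $W\|g\|\|\gamma-\gamma'\|\sqrt{2L/n}$, respectively. Now use Lemma B.1, take $\gamma=\hat\gamma$, and apply the rounding property to $Z$. ∎

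On the event in (b), the two parts together give
$$\bar g'=M_g(\pi')+O\big(\|g\|\sqrt{L/n}\big),\tag{6}$$
uniformly over $z$, $z'$ and $g$ as in (a).

### B.2 Proof of Theorem 5.1 (Validity)

We abbreviate a pair $(\gamma,g)$ by $j$, and write $\sigma_j^2=\operatorname{Var}g(h_\gamma(Z_1))$.

**Part 1: Each pair bounds the true spread.** Choose quantiles $l_j\le u_j$ of $R_j=R_j(Z)$ such that
$$\mathbb P(R_j<l_j)\le2/n\le\mathbb P(R_j\le l_j),\qquad\mathbb P(R_j>u_j)\le2/n\le\mathbb P(R_j\ge u_j).$$
The range of $R_j$ has length at most $3b$, so $l_j-6b/n\le\mathbb ER_j\le u_j+6b/n$. Hence $|R_j-\mathbb ER_j|\le u_j-l_j+6b/n$, except with probability at most $4/n$.

Now write
$$\hat\theta-\theta_n=\{Q^g_\gamma(Z)-M_g(\gamma)\}+\{R_j-\mathbb ER_j\}.$$
The first term is a centered i.i.d. average, because $\gamma$ is fixed. Lemma B.2 therefore gives the deterministic inequality
$$D_n(\alpha+4/n)\le\frac{q\sigma_j}{\sqrt n}+(u_j-l_j)+\frac{b(c_\alpha+6)}n\qquad\text{for every }j.\tag{7}$$

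**Part 2: The data bound the right side of (7).** By Lemma B.1, each of the sets $\{R_j\le l_j\}\cap\mathcal B$ and $\{R_j\ge u_j\}\cap\mathcal B$ has probability at least $1/n$. We have $\Phi^{-1}(1/n)\ge-\sqrt{2L}$ and $2k/\sqrt{n_*}\ge2\sqrt{2L}$. By Theorem 4.2, each set is within distance $k$ of $Z$, except with probability at most $\Phi(-\sqrt{2L})\le e^{-L}$. When both are, and $Z\in\mathcal B$,
$$\omega_j(Z)\ge u_j-l_j.\tag{8}$$

By [21, Theorem 10], the standard deviation of i.i.d. $[0,1]$-valued variables exceeds their sample standard deviation by more than $\sqrt{2L/(n-1)}$ with probability at most $e^{-L}$. After rescaling, this gives
$$\sigma_j\le s_j(Z)+4b\sqrt{L/n},\tag{9}$$
except with probability at most $e^{-L}$.

So with probability at least $1-1/n-3|\Gamma||\mathcal G|e^{-L}\ge1-2/n$, we have $Z\in\mathcal C\cap\mathcal B$, and (8) and (9) hold for every $j$. Taking $z=Z$ in (3) and using (7) then gives $\hat\Delta\ge D_n(\alpha+4/n)$. The coverage statement follows from the definition of $D_n$ and a union bound. ∎

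### B.3 Proof of Theorem 5.2 (No first-order cost)

The quantity $M_\xi(\pi(\cdot\,;m))$ is the expectation of a finite sum, over action sequences, of $\xi$ times a product of action probabilities. It therefore has bounded second derivatives near $m^*$. Its $t$-th block depends only on $m_{1:t-1}$. So $J$ is strictly block lower triangular, and $I-J$ is invertible.

**Part 1: A good event.** We work on the event of Lemma B.3(b), intersected with the event that for all $\gamma\in\Gamma$,
$$\#\{i:h_\gamma(Z_i)\ne h_{\pi^*}(Z_i)\}\le2n\|\gamma-\pi^*\|+O(\log n),\tag{10}$$
$$Q^\xi_\gamma(Z)-M_\xi(\gamma)=Q^\xi_{\pi^*}(Z)-m^*+\tilde O\big(\sqrt{\|\gamma-\pi^*\|/n}+1/n\big).\tag{11}$$
By (5), Bernstein's inequality and a union bound, the intersection has probability $1-O(1/n)$.

Fix $z\in\mathcal C\cap\mathcal B$ and $z'\in\mathcal N(z)$. Let $m'$ and $\pi'$ be the averages and policies of $H(z')$, and let $y=Q^\xi_{\hat\gamma}(z')-m$. The coordinates of $\xi$ belong to $\mathcal G$, so Lemma B.3 applies to them. All bounds below are uniform in $z$ and $z'$.

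**Part 2: Perturbed trials stay near $m^*$.** By (6), $m'=M_\xi(\pi')+\tilde O(n^{-1/2})$. Suppose $m'_{1:t-1}=m^*_{1:t-1}+\tilde O(n^{-1/2})$, which is vacuous for $t=1$. By Assumption 2, the policies $\pi'_1,\dots,\pi'_t$ are then within $\tilde O(n^{-1/2})$ of $\pi_1^*,\dots,\pi_t^*$. Applying (5) through time $t$ gives $m'_t=m^*_t+\tilde O(n^{-1/2})$.

By induction, $m'-m^*$ and $\|\pi'-\pi^*\|$ are $\tilde O(n^{-1/2})$. Taking $z'=z=Z$ gives the same bounds for $m$ and $\hat\pi$.

**Part 3: The remainder is nearly constant.** The two parts of Lemma B.3 now give
$$m'-m=M_\xi(\pi')-M_\xi(\hat\pi)+y+\tilde O(n^{-3/4})=J(m'-m)+y+\tilde O(n^{-3/4}).$$
Solving for $m'-m$ and expanding $F$, we obtain
$$F(m')-F(m)=v_*^\top y+\tilde O(n^{-3/4}).$$
For large $n$, the class $\mathcal G$ contains a function $g=v^\top\xi$ with $v=v_*+O(1/n)$. For this $g$,
$$R_{\hat\gamma,g}(z')=F(m')-v^\top(m+y)=F(m)-v^\top m+\tilde O(n^{-3/4}).$$
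The leading term does not depend on $z'$. So $\omega_{\hat\gamma,g}(z)=\tilde O(n^{-3/4})$.

**Part 4: The variance.** Apply the rounding property to $z$ and to $Z$, and then use (10). This shows that $h_{\hat\gamma}(z_i)=h_{\pi^*}(Z_i)$ for all but $\tilde O(\sqrt n)$ individuals. By Hoeffding's inequality, with probability $1-O(1/n)$ the sample variance of the variables $v_*^\top\xi(h_{\pi^*}(Z_i))$ is $\sigma^2+\tilde O(n^{-1/2})$. Hence $s_{\hat\gamma,g}(z)\le\sigma+\tilde O(n^{-1/4})$. Substituting the pair $(\hat\gamma,g)$ in (3) proves the upper bound on $\hat\Delta$.

**Part 5: The limit distribution.** The rounding property for $Z$, together with (11) at $\gamma=\hat\gamma$, gives
$$m-m^*=J(m-m^*)+Q^\xi_{\pi^*}(Z)-m^*+\tilde O(n^{-3/4}).$$
Thus, with probability $1-O(1/n)$,
$$\hat\theta-\theta^*=v_*^\top\{Q^\xi_{\pi^*}(Z)-m^*\}+\tilde O(n^{-3/4}).$$
The leading term is a bounded, centered i.i.d. average with variance $\sigma^2/n$. This gives the normal limit, and taking expectations gives the bound on $\theta_n-\theta^*$. It follows that $\sqrt n\,D_n(\alpha+4/n)\to q\sigma$. Theorem 5.1 then supplies the matching lower bound on $\sqrt n\,\hat\Delta$. ∎

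### B.4 Proof of Theorem 5.3 (Replicability is detected)

The lower bound is Theorem 5.1. For the upper bound, work on the event of Lemma B.3(b), and fix $z\in\mathcal C\cap\mathcal B$ and $z'\in\mathcal N(z)$.

Let $\nu$ be the empirical distribution of the trajectories in $H(z')$, and let $\pi'$ be the policies of that trial. Let $\mu$ be the law of one trajectory under $P$ when $\pi'$ is held fixed. Let $N$ be the number of possible trajectories.

By full support and clipping, every trajectory has $\mu$-probability at least a positive constant. By (6) applied to the indicators, $|\nu(h)-\mu(h)|=O(\sqrt{\log n/n})$ for each $h$. Therefore
$$\mathrm{KL}(\nu\,\|\,\mu)\le\sum_h\frac{(\nu(h)-\mu(h))^2}{\mu(h)}=O(\log n/n).$$

Consider any list $(h_1,\dots,h_n)$ of trajectories with empirical distribution $\nu$. By permutation invariance, the algorithm uses the policies $\pi'$ along this list, and the statistic equals $f(H(z'))$. A fresh trial produces the list with probability $\prod_i\mu(h_i)$. Summing over all such lists, the method of types [22, Theorem 11.1.4] shows that a fresh trial gives the value $f(H(z'))$ with probability at least
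$$(n+1)^{-N}e^{-n\,\mathrm{KL}(\nu\|\mu)}>n^{-C},$$
for a suitable constant $C$.

By the definition of $D_n$, this forces $|f(H(z'))-\theta_n|\le D_n(n^{-C})$. For $g=0$ we therefore have $s_{\gamma,0}(z)=0$ and $\omega_{\gamma,0}(z)\le2D_n(n^{-C})$. Substituting in (3) completes the proof. ∎
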